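# A Short Proof of the Greedy Robustness Certificate for Graph Convolution Networks under Topological Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolution networks can be certified against edge perturbations by linearizing a convex surrogate of the margin and bounding the resulting linear problem greedily. Jin, Shi, Peruri and Zhang showed that this step loses at most a factor of 2 under both local and global budgets, using the theory of $k$-extendible systems. In this paper, we prove their theorem in full by a single chain of inequalities. It rests on the fact that the first $b$ entries of a sorted nonnegative list weigh at least as much as any $b$ of its entries. The same chain gives a tighter certificate, which is the best obtainable from the accepted weights and the global budget alone.

## 1 Introduction

Graph convolution networks [GCNs, 1] are widely used to classify graphs, but adding or removing a few edges can change their predictions. A certificate of robustness rules this out by lower bounding the classification margin over all admissible perturbations.

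Jin et al. [2] constructed such a certificate for undirected graphs, with one budget per node and one for the whole graph. Their Theorem 1 states that a greedy algorithm maximizes any linear function of the edge flips to within a factor of 2, and converts this into a bound on the margin. The conversion is immediate from convexity. The factor of 2, however, is obtained by verifying an exchange property and then invoking a general theorem of Mestre [3].

Our proof needs neither step. We give each node a sorted list of edges, defined so that the greedy solution takes exactly the head of every list (Section 3). No competitor can do better on any list, and summing over the nodes counts each greedy edge twice. The global budget is handled by subtracting a constant from the weights. As a byproduct, a different constant tightens the certificate (Section 3.1). No external result is used.

**Related Work** Existing analyses of greedy degree-constrained selection follow three routes. The first is by exchange and induction [3], as in [2]. The second compares the sizes of maximal feasible sets, and transfers the ratio to weights by the theorem of Jenkyns [4] and Korte and Hausmann [5]. Thiery, Traub and Widmer [6] recently used it for degree-bounded forests. The third charges rejected edges to saturated nodes [7, 8]. The version of Anegg, Angelidakis and Zenklusen [8, Section 3] is the simplest self-contained analysis that we know, although it has no global budget.

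Our argument is closest to [6] and [8]. Blaming a rejected edge on a saturated endpoint appears in [7, 8]. Bounding each node's share by its degree, and then summing the degrees, appears in the unweighted count of [6, Lemma 2.1]. Describing a solution as the nodes' top choices from sets that cover the edges is familiar from stable matchings [9]. Subtracting a constant is the usual Lagrangian treatment of a cardinality constraint. The convexity step is that of [2], and is the standard duality gap bound for conditional gradient [10]. Our contribution is to arrange these ideas into one weighted comparison per node, which removes the intermediate steps described in Section 4.

## 2 Preliminaries

The nodes are $1,\dots,n$, and an *edge* is any unordered pair of distinct nodes. For an edge set $T$, let $T_v$ be the set of its edges incident to $v$. For edge values $x_e$, write $x(T):=\sum_{e\in T}x_e$. We use $\circ$ for the elementwise product, $A_{v:}$ for the $v$-th row of $A$, and $[z]_+:=\max\{0,z\}$.

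### 2.1 Threat model, margin, and linearization

Let $A^{ori}$ be the adjacency matrix of an undirected graph without self-loops. The local budgets $\delta_l(v)$, which may vary with $v$, and the global budget $\delta_g$ are nonnegative integers. The admissible set $\mathcal A$, denoted $\mathcal A^{1+2+3}$ in [2], consists of the symmetric matrices $A\in\{0,1\}^{n\times n}$ with zero diagonal such that

$$\|A_{v:}-A^{ori}_{v:}\|_1\le\delta_l(v)\ \text{ for all } v,\qquad \sum_v\|A_{v:}-A^{ori}_{v:}\|_1\le 2\delta_g. \tag{1}$$

Let $\mathcal A_\circ$ be the same set with $A^{ori}$ replaced by $0$. Its members are the adjacency matrices of the edge sets $T$ with $|T|\le\delta_g$ and $|T_v|\le\delta_l(v)$ for all $v$. We call these edge sets *feasible*.

**Certificate.** Let $F(A)$ be the margin of the GCN on $A$. A certificate is a lower bound on $\min_{A\in\mathcal A}F(A)$. In the setting of [2], $F^\circ$ is a convex function on the convex hull of $\mathcal A$ that agrees with $F$ on $\mathcal A$, and $Z_t$ is the point returned by conditional gradient. Set

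$$R:=-\nabla F^\circ(Z_t),\qquad J:=R-2R\circ A^{ori}. \tag{2}$$

We will only need that $F^\circ\le F$ on $\mathcal A$ and that $-R$ is a subgradient of $F^\circ$ at $Z_t$.

## 3 Certifying Robustness by Sorted Lists

Give each edge $e=\{u,v\}$ the weight $w_e:=J_{uv}+J_{vu}$. If $V$ is the adjacency matrix of $T$, then $\operatorname{tr}(J^\top V)=w(T)$. Algorithm 1 below is Algorithm 2 of [2] in this notation. Our weights are twice theirs, which does not affect the order.

---
**Algorithm 1:** Greedy selection of edge flips

1. Start with $S=\emptyset$.
2. Scan the edges of positive weight from heaviest to lightest, breaking ties arbitrarily. *Accept* the current edge $e$ into $S$ if $S\cup\{e\}$ is feasible.
3. **Return** $S$ and its adjacency matrix $V^*$.
---

**Overview of the argument.** Call a node $v$ *full* once $\delta_l(v)$ accepted edges are incident to it. During the scan, let $v$ record its accepted edges until it is full, and all of its edges from then on. The resulting list is sorted, and its first $\delta_l(v)$ entries are the greedy edges at $v$. Every edge scanned before the global budget runs out is recorded by some endpoint. The remaining edges can be ignored once all weights are lowered by the weight at which that budget ran out.

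**Theorem 1** ([2, Theorem 1]). *(Proof in Appendix A.1) For every $J\in\mathbb R^{n\times n}$, the output of Algorithm 1 satisfies*

$$\operatorname{tr}(J^\top V^*)\ \ge\ \tfrac12\max_{V\in\mathcal A_\circ}\operatorname{tr}(J^\top V). \tag{3}$$

*With $R$ and $J$ as in (2),*

$$\min_{A\in\mathcal A}F(A)\ \ge\ F^\circ(Z_t)+\operatorname{tr}(R^\top Z_t)-2\operatorname{tr}(J^\top V^*)-\operatorname{tr}(R^\top A^{ori}). \tag{4}$$

### 3.1 Tightening the certificate by raising the threshold

Let $g_1\ge g_2\ge\cdots$ be the weights of the accepted edges, padded with zeros. Define

$$\beta:=\sum_{i=1}^{\delta_g}g_{\lceil i/2\rceil}, \tag{5}$$

the sum of the first $\delta_g$ terms of $g_1,g_1,g_2,g_2,\dots$. Clearly $\beta\le2\operatorname{tr}(J^\top V^*)$, and the inequality is strict whenever more than $\delta_g/2$ edges are accepted. Let $\mathcal C_\circ$ be the relaxation of $\mathcal A_\circ$ that allows entries in $[0,1]$.

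**Theorem 2.** *(Proof in Appendix A.2) Every $V\in\mathcal C_\circ$ satisfies $\operatorname{tr}(J^\top V)\le\beta$, and (4) remains valid with $\beta$ in place of $2\operatorname{tr}(J^\top V^*)$. Moreover, for any $m\le\delta_g$ and $g_1\ge\dots\ge g_m>0$, there are an instance and a tie-breaking order for which these are the accepted weights and $\max_{V\in\mathcal A_\circ}\operatorname{tr}(J^\top V)=\beta$.*

So for certification, the scan can stop after $\lceil\delta_g/2\rceil$ acceptances.

## 4 Comparison with Existing Proofs

The results of [3–5, 8] apply in other settings as well. We compare them here only as routes to (3).

**Exchange** The proof in [2] shows by cases that an edge can be inserted into a feasible set after at most two suitable deletions. It then relies on [3], which tracks an optimal extension of the greedy set through every iteration. The case analysis in [2] also needs one more case for the global budget. With $\delta_l=\delta_g=1$, it inserts $\{3,4\}$ into $\{\{1,2\}\}$ without deleting anything, whereas one deletion is required. Our proof never modifies the competing solution and has no induction.

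**Maximal sets** This route compares maximal feasible sets within every prefix of the scan, and then recovers the weights by summation by parts [4, 5]. Our comparison is weighted from the start and is made once, for the final solution.

**Charging** The proof in [8] separates rejected edges from accepted ones. It bounds each rejected edge by the lightest greedy edge at a saturated node, and computes the capacity left there by the shared edges. It then moves the charges from nodes back to edges, and adds the shared edges again. Putting accepted and rejected edges on the same list replaces these steps by the single inequality (7). Our only further step is the threshold, which serves the global budget that [8] does not treat.

**Conclusion** We gave a self-contained proof of the certificate of [2] from one sorted list per node and one threshold. Raising the threshold tightens the certificate at no extra computational cost.

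# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1.

Inequality (3) is trivial if $\delta_g=0$, so assume $\delta_g\ge1$. Let $\lambda$ be the weight of the $\delta_g$-th accepted edge, or $0$ if fewer edges are accepted. Put $x_e:=[w_e-\lambda]_+$. In either case,

$$x(S)=w(S)-\lambda\delta_g. \tag{6}$$

Let $L_v$ list, in scan order, the edges at $v$ that were accepted or were scanned when $v$ was already full. Then:

- **(a)** $S_v$ consists of the first $\delta_l(v)$ entries of $L_v$, or all of them if there are fewer. Indeed, only accepted edges are listed until $v$ is full, and no edge at $v$ is accepted afterwards.
- **(b)** Every edge with $x_e>0$ is on some list. Indeed, it is scanned before the global budget runs out, so it is either accepted or has a full endpoint.

Let $T$ be feasible. It contains at most $\delta_l(v)$ entries of $L_v$, and $x$ is nonnegative and nonincreasing along $L_v$. So by (a),

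$$x(T\cap L_v)\le x(S_v). \tag{7}$$

Using in turn $|T|\le\delta_g$, (b), (7), and the fact that each edge has two endpoints,

$$w(T)-\lambda\delta_g\ \le\ x(T)\ \le\ \sum_v x(T\cap L_v)\ \le\ \sum_v x(S_v)\ =\ 2x(S). \tag{8}$$

By (6), $w(T)\le2w(S)-\lambda\delta_g\le2w(S)$, which is (3).

For (4), take $A\in\mathcal A$ and let $V:=|A-A^{ori}|$ entrywise. Then $V\in\mathcal A_\circ$ and $A=A^{ori}+V-2A^{ori}\circ V$. The subgradient inequality gives

$$
\begin{aligned}
F(A)\ \ge\ F^\circ(A)\ &\ge\ F^\circ(Z_t)-\operatorname{tr}\big(R^\top(A-Z_t)\big)\\
&=\ F^\circ(Z_t)+\operatorname{tr}(R^\top Z_t)-\operatorname{tr}(J^\top V)-\operatorname{tr}(R^\top A^{ori}),
\end{aligned} \tag{9}
$$

and $\operatorname{tr}(J^\top V)\le2\operatorname{tr}(J^\top V^*)$ by (3). ∎

### A.2 Proof of Theorem 2.

Again the case $\delta_g=0$ is trivial. Let $h:=\lceil\delta_g/2\rceil$, and now take $\lambda:=g_h$ and $x_e:=[w_e-\lambda]_+$. Fact (a) does not involve $\lambda$, and (b) still holds because $g_h\ge g_{\delta_g}$.

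Let $V\in\mathcal C_\circ$, and write $V_e:=V_{uv}$ for $e=\{u,v\}$. The analogue of (7) is $\sum_{e\in L_v}x_eV_e\le x(S_v)$. This is clear if $L_v=S_v$. Otherwise, let $\theta\ge0$ be the value of $x$ on entry $\delta_l(v)+1$ of $L_v$. By (a),

$$\sum_{e\in L_v}x_eV_e\ \le\ \theta\,\delta_l(v)+\sum_{e\in L_v}[x_e-\theta]_+\ =\ x(S_v).$$

So (8) holds with each edge counted $V_e$ times, and therefore

$$\operatorname{tr}(J^\top V)\ \le\ \lambda\delta_g+2x(S)\ =\ g_h\delta_g+2\sum_{j<h}(g_j-g_h)\ =\ \beta.$$

Substituting this into (9) gives the tighter certificate.

For the last claim, take $m$ node-disjoint paths with three edges each, and set all local budgets to $1$. Give weight $g_j$ to the edges of the $j$-th path and weight $0$ to all other edges, by setting $J_{uv}=J_{vu}=w_{\{u,v\}}/2$. Scan the middle edge first on each path. Algorithm 1 then accepts exactly the $m$ middle edges. The $2m$ outer edges are pairwise disjoint, so the heaviest $\min\{\delta_g,2m\}$ of them form a feasible set, whose weight is $\beta$. ∎
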